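# A Short Weak Convergence Proof for an Inertial Extragradient Algorithm with Non-Vanishing Relaxation for Pseudomonotone Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Equilibrium problems are often solved by extragradient methods. Wairojjana, ur Rehman, De la Sen and Pakkaranang proposed such a method with inertia, relaxation and an adaptive stepsize. Their main theorem says that the iterates converge weakly to a solution, and that their projections onto the solution set converge strongly to the same point. We give a short, self-contained proof under their assumptions: a solution exists, and the bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. The relaxation parameters are bounded away from zero, as the original proof tacitly requires. One estimate gives both conclusions, with no appeal to subdifferential calculus, Opial's lemma or a Cauchy sequence argument. We also show that the theorem fails for summable relaxation parameters, and that its conclusions about the main sequence of iterates hold for all non-summable ones.

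**Keywords:** equilibrium problems; pseudomonotone bifunction; extragradient method; weak convergence; metric projection; variational inequality problems

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ satisfy $f(x,x)=0$ on $\mathcal K$. The associated equilibrium problem [1] is:

$$\text{Find } p\in\mathcal K \text{ with } f(p,y)\ge 0 \text{ for all } y\in\mathcal K. \tag{1}$$

We write $S=EP(f,\mathcal K)$ for its solution set. Convex minimization, variational inequalities, fixed point problems and Nash equilibria all fit this format.

The extragradient method of Korpelevich [2] was carried over to problem (1) by Flåm and Antipin [3] and by Tran et al. [4]. Each iteration solves two strongly convex programs:

$$\begin{cases} v_n=\arg\min_{y\in\mathcal K}\{\xi f(u_n,y)+\frac12\|u_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in\mathcal K}\{\xi f(v_n,y)+\frac12\|u_n-y\|^2\}.\end{cases}$$

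The admissible stepsizes $\xi$ depend on the Lipschitz-type constants of $f$. Hieu et al. [5] removed this dependence by computing the stepsize from the iterates. Vinh and Muu [6] added inertia, starting each step from

$$\varrho_n=u_n+\theta_n(u_n-u_{n-1}).$$

Wairojjana et al. [7] combined both devices with a relaxation step with parameters $\beta_n$. Their Theorem 1 asserts that, if $S\neq\emptyset$ and conditions (f1)–(f4) below hold, then the iterates converge weakly to a solution $p$ and $P_S(u_n)\to p$.

The proof in [7] derives a descent inequality from subgradients and normal cones, expands the inertial term, and uses a second computation to show that weak cluster points are solutions. Later work such as [8] follows the same pattern. For the method without inertia on finite-dimensional Hadamard manifolds, Fan et al. [9] avoid the second computation by leaving the test point free. Summable inertia can be treated as a perturbation, as in the quasi-Fejér theory of Combettes [10]. Even with these savings, the usual route ends with three separate arguments (see [7], or [11, Section 5.1] for Fejér monotone sequences):

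1. Opial's lemma [12] gives a weak limit.
2. The projections are shown to form a Cauchy sequence.
3. The variational characterization of the projection identifies the two limits.

In this article we replace these three arguments by one. We bound $\|P_S(u_n)-p\|$ directly for an *arbitrary* weak cluster point $p$. The bound tends to zero, so every weak cluster point is the strong limit of the projections, and there can be only one.

The ingredients are classical, and our contribution is the shorter route through them. The descent inequality is obtained by adding two three-point inequalities [13], as is customary for extraproximal methods (compare [3,14]), and the test point is left free as in [9]. The stepsize argument is that of [5,7]. The final estimate uses the identity behind Opial's lemma and Edelstein's asymptotic center [15]. See [16, Fact 3.3] for this identity and for the known link between asymptotic centers and projections of Fejér monotone sequences.

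The statement in [7] needs one correction. It asks only that $\beta_n\in(0,1]$, but inequality (31) of that paper uses a lower bound $\beta_n\ge\beta>0$. Without some further condition the statement is false (Example 1). We prove all of its conclusions under this lower bound, with no other added assumption.

Section 2 collects two elementary lemmas. Section 3 states the algorithm and proves the theorem. Section 4 gives applications, and Section 5 examines relaxation parameters that are not bounded away from zero.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and $P_C(x)$ for the point nearest to $x$ in a nonempty closed convex set $C$. Only the following textbook facts are taken without proof [11]:

- A bounded sequence in $\mathcal E$ has a weak sequential cluster point, and it converges weakly if it has only one.
- Closed convex sets are weakly closed.
- If $h:\mathcal E\to\mathbb R$ is convex and lower semicontinuous and $x\in\mathcal E$, then $h+\|x-\cdot\|^2$ has exactly one minimizer on each nonempty closed convex set.

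**Lemma 1** (three-point inequality). *Let $h:\mathcal K\to\mathbb R$ be convex, let $x\in\mathcal E$, and let $v$ minimize $\phi=h+\|x-\cdot\|^2$ on $\mathcal K$. Then*

$$\phi(v)+\|y-v\|^2\le\phi(y),\quad\forall y\in\mathcal K.$$

**Proof.** For $t\in(0,1)$, minimality of $v$, convexity of $h$ and expansion of the square give

$$\phi(v)\le\phi((1-t)v+ty)\le(1-t)\phi(v)+t\phi(y)-t(1-t)\|y-v\|^2.$$

Subtract $(1-t)\phi(v)$, divide by $t$ and let $t\to0$. $\square$

The conditions on the bifunction are those of [7]:

**(f1)** $f(x,x)=0$ for $x\in\mathcal K$, and $f$ is pseudomonotone on $\mathcal K$: for $x,y\in\mathcal K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(f2)** There are $k_1,k_2>0$ such that, for all $x,y,z\in\mathcal E$,
$$f(x,z)-f(x,y)-f(y,z)\le k_1\|x-y\|^2+k_2\|y-z\|^2.$$

**(f3)** If $x_n,y\in\mathcal K$ and $x_n\rightharpoonup x$, then $\limsup_n f(x_n,y)\le f(x,y)$.

**(f4)** For each $x\in\mathcal E$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal E$.

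Subdifferentiability is used only because it implies lower semicontinuity. The next lemma is Minty's well-known argument. In the main theorem, its only role is to ensure that $P_S$ is defined.

**Lemma 2.** *Under* (f1), (f3) *and* (f4),

$$S=\{q\in\mathcal K: f(y,q)\le0\ \text{ for all } y\in\mathcal K\}.$$

*In particular, $S$ is closed and convex.*

**Proof.** Pseudomonotonicity gives the inclusion $\subset$. Conversely, let $q$ belong to the set on the right, let $y\in\mathcal K$, and put $y_t=(1-t)q+ty$ for $t\in(0,1)$. Then

$$0=f(y_t,y_t)\le(1-t)f(y_t,q)+tf(y_t,y)\le tf(y_t,y).$$

Dividing by $t$ and letting $t\to0$, we get $f(q,y)\ge0$ from (f3). The set on the right is closed and convex by (f4). $\square$

## 3. The Inertial Extragradient Algorithm for Problem (1) and Its Convergence Analysis

We recall the method of [7]. Here $[t]_+=\max\{t,0\}$, and a quotient with zero denominator is read as $+\infty$.

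---

**Algorithm 1** ([7])

**Initialization:** Fix $u_{-1},u_0\in\mathcal K$, $\xi_0>0$, $\mu\in(0,1)$, $\theta\in[0,1)$, a sequence $\{\beta_n\}\subset(0,1]$, and numbers $\rho_n\ge0$ with $\sum_n\rho_n<\infty$. For $n=0,1,\dots$, perform the following steps.

**Step 1:** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|u_n-u_{n-1}\|\le\rho_n$. Set $\varrho_n=u_n+\theta_n(u_n-u_{n-1})$ and

$$v_n=\arg\min_{y\in\mathcal K}\{\xi_nf(\varrho_n,y)+\tfrac12\|\varrho_n-y\|^2\}.$$

Stop if $v_n=\varrho_n$.

**Step 2:** Set

$$z_n=\arg\min_{y\in\mathcal K}\{\xi_nf(v_n,y)+\tfrac12\|\varrho_n-y\|^2\},\qquad u_{n+1}=(1-\beta_n)\varrho_n+\beta_nz_n.$$

**Step 3:** With

$$d_n=\|\varrho_n-v_n\|^2+\|z_n-v_n\|^2,\qquad \Delta_n=f(\varrho_n,z_n)-f(\varrho_n,v_n)-f(v_n,z_n),$$

set

$$\xi_{n+1}=\min\Big\{\xi_n,\frac{\mu d_n}{2[\Delta_n]_+}\Big\}.$$

---

If the algorithm stops, Lemma 1 gives $f(v_n,y)\ge f(v_n,v_n)=0$ for all $y\in\mathcal K$, so $v_n\in S$. From now on we consider infinite runs. Put $\epsilon=(1-\mu)/2$.

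**Lemma 3.** *Under* (f2) *and* (f4), *the sequence $\{\xi_n\}$ has a positive limit, and there is $N$ such that $2\xi_n\Delta_n\le(1-\epsilon)d_n$ for all $n\ge N$.*

**Proof.** By (f2), $\Delta_n\le kd_n$ with $k=\max\{k_1,k_2\}$. Hence the nonincreasing sequence $\{\xi_n\}$ is bounded below by $\min\{\xi_0,\mu/(2k)\}>0$. Step 3 gives $2\xi_n\Delta_n\le(\mu\xi_n/\xi_{n+1})d_n$, and $\mu\xi_n/\xi_{n+1}\to\mu<1-\epsilon$. $\square$

**Remark 1.** All that we use about the inertial step is

$$\|\varrho_n-u_n\|\le\rho_n\qquad\text{and}\qquad\tau_n:=\sum_{j\ge n}\rho_j\to0. \tag{2}$$

In particular, we do not need the assertion $\sum_n\theta\|u_n-u_{n-1}\|<\infty$ of [7, (7)]. Step 1 supplies that bound only with $\theta_n$ in place of $\theta$.

**Lemma 4.** *Under* (f2) *and* (f4), *for all $n\ge N$ and $y\in\mathcal K$,*

$$\|z_n-y\|^2+\epsilon d_n\le\|\varrho_n-y\|^2+2\xi_nf(v_n,y). \tag{3}$$

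**Proof.** Apply Lemma 1 to $v_n$ with test point $z_n$, and to $z_n$ with test point $y$:

$$\begin{aligned}
2\xi_nf(\varrho_n,v_n)+\|\varrho_n-v_n\|^2+\|z_n-v_n\|^2&\le2\xi_nf(\varrho_n,z_n)+\|\varrho_n-z_n\|^2,\\
2\xi_nf(v_n,z_n)+\|\varrho_n-z_n\|^2+\|z_n-y\|^2&\le2\xi_nf(v_n,y)+\|\varrho_n-y\|^2.
\end{aligned}$$

Their sum is $\|z_n-y\|^2+d_n-2\xi_n\Delta_n\le\|\varrho_n-y\|^2+2\xi_nf(v_n,y)$. Now use Lemma 3. $\square$

**Theorem 1.** *Let $f$ satisfy* (f1)–(f4), *let $S\ne\emptyset$, and let $\inf_n\beta_n>0$. Then the sequences $\{u_n\}$, $\{\varrho_n\}$, $\{v_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to one point $p\in S$, and $P_S(u_n)\to p$ in norm.*

**Proof.** *(a) Distances to solutions converge.* Let $q\in S$ and $n\ge N$. By (f1), $f(v_n,q)\le0$. Convexity of $\|\cdot\|^2$, inequality (3) with $y=q$, and (2) therefore give

$$\|u_{n+1}-q\|^2\le(1-\beta_n)\|\varrho_n-q\|^2+\beta_n\|z_n-q\|^2\le(\|u_n-q\|+\rho_n)^2-\epsilon\beta_nd_n. \tag{4}$$

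Thus $\|u_n-q\|+\tau_n$ is nonincreasing for $n\ge N$. Consequently $\{u_n\}$ is bounded, $\ell(q):=\lim_n\|u_n-q\|$ exists, and

$$\ell(q)\le\|u_n-q\|+\tau_n,\quad\forall q\in S,\ n\ge N. \tag{5}$$

Letting $n\to\infty$ in (4) gives $\beta_nd_n\to0$. Since $\inf_n\beta_n>0$, we have $d_n\to0$. Together with (2), this shows that $\varrho_n-u_n$, $v_n-u_n$ and $z_n-u_n$ tend to zero in norm.

*(b) Weak cluster points are solutions.* Let $u_{n_k}\rightharpoonup p$. Then $v_{n_k}\rightharpoonup p$, so $p\in\mathcal K$. The sequences $\{z_{n_k}\}$ and $\{\varrho_{n_k}\}$ are bounded, their difference tends to zero, and $\lim_n\xi_n>0$. Hence (f3) and (3) give, for every $y\in\mathcal K$,

$$f(p,y)\ge\limsup_{k\to\infty}f(v_{n_k},y)\ge\lim_{k\to\infty}\frac{\|z_{n_k}-y\|^2-\|\varrho_{n_k}-y\|^2}{2\xi_{n_k}}=0. \tag{6}$$

So $p\in S$.

*(c) Every weak cluster point is the limit of the projections.* Keep $p$ and $\{n_k\}$ as in (b). For $q\in S$, passing to the limit in

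$$\|u_{n_k}-q\|^2=\|u_{n_k}-p\|^2+2\langle u_{n_k}-p,p-q\rangle+\|p-q\|^2$$

gives $\|q-p\|^2=\ell(q)^2-\ell(p)^2$. Fix $n\ge N$ and take $q=P_S(u_n)$. Since $\|u_n-q\|\le\|u_n-p\|$, inequality (5) yields

$$\boxed{\ \|P_S(u_n)-p\|^2\le(\|u_n-p\|+\tau_n)^2-\ell(p)^2.\ } \tag{7}$$

The right side tends to zero, so $P_S(u_n)\to p$.

The sequence $\{P_S(u_n)\}$ has only one limit, so the bounded sequence $\{u_n\}$ has only one weak cluster point. Thus $u_n\rightharpoonup p$, and by (a) the other three sequences have the same weak limit. $\square$

**Remark 2.** The following table compares the two proofs. The numbers in its middle column refer to [7].

| Task | In [7] | Here |
|---|---|---|
| Descent inequality | Subgradients, normal cones and (9)–(18) | Sum of two instances of Lemma 1 |
| Inertia and vanishing residuals | Tan–Xu lemma and (19)–(34) | Inequality (4) |
| Cluster points are solutions | A second derivation, (35) and (36) | Inequality (3) again |
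| Weak limit, convergence of the projections, equality of the limits | Opial's lemma, three properties of the projection and (37)–(41) | Inequality (7) |

Adding the tail $\tau_n$ in (a) is the usual device for proving the Tan–Xu lemma [17]. Keeping the resulting bound (5), which is uniform in $q$, allows the choice $q=P_S(u_n)$ in (c). The projection enters only through its definition as a nearest point.

## 4. Applications to Variational Inequality and Fixed Point Problems

Let $L:\mathcal E\to\mathcal E$ be Lipschitz continuous with constant $c>0$, and put $f(x,y)=\langle Lx,y-x\rangle$. The operator is defined on all of $\mathcal E$ because $\varrho_n$ may leave $\mathcal K$. Problem (1) is now the variational inequality for $L$ on $\mathcal K$, with solution set $S=VI(L,\mathcal K)$. Condition (f4) is clear, and (f2) holds with $k_1=k_2=c/2$ because

$$f(x,z)-f(x,y)-f(y,z)=\langle Lx-Ly,z-y\rangle.$$

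Completing the square turns the two minimizations of Algorithm 1 into

$$v_n=P_{\mathcal K}(\varrho_n-\xi_nL\varrho_n),\qquad z_n=P_{\mathcal K}(\varrho_n-\xi_nLv_n).$$

**Corollary 1.** *With $L$ and $f$ as above, let $VI(L,\mathcal K)\ne\emptyset$ and $\inf_n\beta_n>0$. Assume either that $f$ is pseudomonotone on $\mathcal K$ and satisfies* (f3), *or that $L$ is monotone on $\mathcal K$. Then the conclusions of Theorem 1 hold with $S=VI(L,\mathcal K)$.*

**Proof.** The first case is Theorem 1. In the second, (f1) holds, and we need only replace the two uses of (f3). In Lemma 2, continuity of $L$ suffices because $y_t\to q$ in norm. In part (b), monotonicity and the second inequality of (6) give

$$-f(y,p)=\lim_k\langle Ly,y-v_{n_k}\rangle\ge\limsup_kf(v_{n_k},y)\ge0,\quad\forall y\in\mathcal K.$$

Hence $p\in S$ by the description of $S$ in Lemma 2. $\square$

A mapping $T:\mathcal E\to\mathcal E$ is a $\kappa$-strict pseudocontraction, where $0\le\kappa<1$, if

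$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in\mathcal E.$$

**Corollary 2.** *Let $T:\mathcal E\to\mathcal E$ be a $\kappa$-strict pseudocontraction with $T(\mathcal K)\subset\mathcal K$ and a fixed point in $\mathcal K$. Let $\inf_n\beta_n>0$ and $L=I-T$. Then the conclusions of Theorem 1 hold with $S=\mathrm{Fix}(T)\cap\mathcal K$.*

**Proof.** Expanding the defining inequality gives $\langle Lx-Ly,x-y\rangle\ge\frac{1-\kappa}2\|Lx-Ly\|^2$, so $L$ is monotone and Lipschitz continuous. Every fixed point in $\mathcal K$ solves the variational inequality. Conversely, testing a solution $p$ with $y=Tp$ gives $-\|p-Tp\|^2\ge0$. Apply Corollary 1. $\square$

## 5. The Role of the Relaxation Parameters

This section is not needed for Theorem 1. We first show that the condition $\beta_n\in(0,1]$ alone does not ensure convergence to a solution.

**Example 1.** Let $\mathcal E=\mathcal K=\mathbb R$ and $f(x,y)=x(y-x)$. Then (f1)–(f4) hold with $k_1=k_2=\frac12$, and $S=\{0\}$. Take $\theta=0$, $\xi_0=\mu=\frac12$ and $u_{-1}=u_0=1$. The lower bound in the proof of Lemma 3 gives $\xi_n=\frac12$ for all $n$. Therefore

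$$v_n=\tfrac12u_n,\qquad z_n=\tfrac34u_n,\qquad u_n=\prod_{j<n}\Big(1-\frac{\beta_j}4\Big)>0.$$

The algorithm never stops. For every summable sequence $\{\beta_n\}\subset(0,1]$, the limit of $\{u_n\}$ is positive, so it is not a solution.

For the main sequence of iterates, summability is the only obstruction. The proof compares each iterate with a nearby one whose residual is small, an idea familiar from gradient methods with diminishing steps (compare [18]).

**Proposition 1.** *Let $f$ satisfy* (f1)–(f4), *let $S\ne\emptyset$, and let $\sum_n\beta_n=\infty$. Then $\{u_n\}$ and $\{\varrho_n\}$ converge weakly to one point $p\in S$, and $P_S(u_n)\to p$ in norm.*

**Proof.** In the proof of Theorem 1, the lower bound on $\beta_n$ served only to obtain $d_n\to0$. Part (b) needs this only along the subsequence under consideration, and part (c) needs only (5) and $p\in S$. It therefore suffices to find indices $m(n)\ge n$ such that

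$$d_{m(n)}\to0\qquad\text{and}\qquad\|u_{m(n)}-u_n\|\to0.$$

Indeed, $u_{n_k}\rightharpoonup p$ then implies $u_{m(n_k)}\rightharpoonup p$, and (b) applies along the indices $m(n_k)$.

Since $\{u_n\}$ is bounded and $\sum_n\rho_n<\infty$, summing (4) gives $\sum_n\beta_nd_n<\infty$. For $n\ge1$ put

$$\delta_n=\Big(\frac1n+\sum_{j\ge n}\beta_jd_j\Big)^{1/2},$$

so that $\delta_n\to0$. Because $\sum_j\beta_j=\infty$, there is a first index $m(n)\ge n$ with $d_{m(n)}\le\delta_n^2$. For $n\le j<m(n)$ we have $\|z_j-\varrho_j\|\le\sqrt{2d_j}\le\sqrt2\,d_j/\delta_n$. Hence

$$\|u_{m(n)}-u_n\|\le\sum_{j=n}^{m(n)-1}\big(\rho_j+\beta_j\|z_j-\varrho_j\|\big)\le\tau_n+\sqrt2\,\delta_n\to0.\qquad\square$$

Proposition 1 makes no claim about the auxiliary sequences $\{v_n\}$ and $\{z_n\}$.

## 6. Conclusions

For a solvable problem satisfying (f1)–(f4), with relaxation parameters bounded away from zero, the convergence theorem of [7] follows from two inequalities. Inequality (3) controls the distances to solutions and shows that weak cluster points are solutions. Inequality (7) gives the weak convergence of the iterates and the strong convergence of their projections together. Over the same class of problems, weak convergence of $\{u_n\}$ to a solution is guaranteed exactly when $\sum_n\beta_n=\infty$.

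## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
3. Flåm, S.D.; Antipin, A.S. Equilibrium programming using proximal-like algorithms. *Math. Program.* **1996**, *78*, 29–41.
4. Tran, D.Q.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
5. Hieu, D.V.; Quy, P.K.; Vy, L.V. Explicit iterative algorithms for solving equilibrium problems. *Calcolo* **2019**, *56*, 11.
6. Vinh, N.T.; Muu, L.D. Inertial extragradient algorithms for solving equilibrium problems. *Acta Math. Vietnam.* **2019**, *44*, 639–663.
7. Wairojjana, N.; ur Rehman, H.; De la Sen, M.; Pakkaranang, N. A general inertial projection-type algorithm for solving equilibrium problem in Hilbert spaces with applications in fixed-point problems. *Axioms* **2020**, *9*, 101.
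8. Izuchukwu, C.; Ogwo, G.N.; Zinsou, B. A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem. *arXiv* **2023**, arXiv:2310.20368.
9. Fan, J.; Tan, B.; Li, S. An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds. *arXiv* **2020**, arXiv:2005.10444.
10. Combettes, P.L. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier: Amsterdam, The Netherlands, 2001; pp. 115–152.
11. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
12. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, *73*, 591–597.
13. Chen, G.; Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* **1993**, *3*, 538–543.
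14. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **2004**, *15*, 229–251.
15. Edelstein, M. The construction of an asymptotic center with a fixed-point property. *Bull. Amer. Math. Soc.* **1972**, *78*, 206–208.
16. Arakcheev, A.; Bauschke, H.H. On Opial's Lemma. *Math. Program.* **2026**, doi:10.1007/s10107-026-02372-y; arXiv:2503.22004.
17. Tan, K.K.; Xu, H.K. Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process. *J. Math. Anal. Appl.* **1993**, *178*, 301–308.
18. Alber, Ya.I.; Iusem, A.N.; Solodov, M.V. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.* **1998**, *81*, 23–35.
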